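\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Lff}{L_{\textit{ff}}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem Statement}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Optimal $k$-Leader Selection in One-Dimensional and Series-Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the choice of $k$ leaders in a weighted consensus network so as to optimize either coherence or convergence rate. Patterson, McGlohon, and Dyagilev solved both problems in $O(n^3)$ time on paths and $O(kn^3)$ time on rings. In the same cost model, we solve both problems on both topologies in almost-linear time: $n^{1+o(1)}$ for coherence, and expected $O(n\log n)$ for convergence rate. For convergence rate, we also go beyond one dimension. An optimal leader set can be found in polynomial time in every tree, every outerplanar graph, and, for fixed $t$, every series-parallel graph with no $K_{2,t+1}$ minor. The exponent of the running time is $O(t)$. This dependence is optimal under the Exponential Time Hypothesis, and the problem is NP-hard on series-parallel graphs in general.
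\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a leader-follower consensus network, a few agents hold reference values, and the others adjust their states using relative measurements of their neighbors. Vehicle platoons and perimeter patrols are typical examples. The positions of the leaders determine two measures of performance. With noisy measurements, they determine the \emph{coherence}, which is the total steady-state variance of the followers. With exact measurements, they determine the \emph{convergence rate}. The \emph{$k$-leader selection problem} asks for the best set of at most $k$ leaders under either measure.

For coherence, the objective is supermodular, which gives guarantees for greedy selection~\cite{MS12,CBP14}. Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS12} showed that the problem is NP-hard and gave an approximation scheme for bounded treewidth. Explicit optima are known for certain unit-weight paths and rings~\cite{PYZ17}. For convergence rate, Zhou et al.~\cite{ZWLZ21} proved NP-hardness on cubic graphs, showed that the objective is not submodular, and proposed fast heuristics.

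The work closest to ours is that of Patterson, McGlohon, and Dyagilev~\cite{PMD17}. They solve both problems exactly on weighted paths in $O(n^3)$ time and on weighted rings in $O(kn^3)$ time, and they leave other topologies, such as trees, open. We know of no published improvement of these bounds, and of no exact polynomial-time algorithm for convergence rate on weighted trees.

We improve their results in running time and in scope. First, on paths and rings, we optimize coherence in $n^{1+o(1)}$ time and convergence rate in expected $O(n\log n)$ time, for every $k$. The exponent $1$ cannot be lowered, since the input must be read.

Second, we optimize convergence rate exactly on a much larger class of graphs. The core is an algorithm that finds the fewest leaders needed to exceed a given rate. It takes $O(n)$ time on trees and $O(n^2\log n)$ time on outerplanar graphs, which include cacti, two-lane ladders, and rings with noncrossing chords. On series-parallel graphs with no $K_{2,t+1}$ minor, it takes $O(n^{2t}\log n)$ time. In these graphs, the leaders no longer cut the followers into polynomially many possible segments, so the reduction of~\cite{PMD17} does not apply. We show instead that only polynomially many leader sets of a two-terminal subnetwork are ever needed, and only linearly many in the outerplanar case. Third, we prove that the exponent must grow linearly with $t$ unless the Exponential Time Hypothesis (ETH) fails.

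Several of our tools are borrowed. For coherence, we speed up the shortest-path reduction of~\cite{PMD17} with Monge path algorithms~\cite{SMAWK,Sch98}, and we treat rings by the interleaving method for extremal polygons~\cite{BDDG85,SMAWK}. Our randomized search follows the pattern of~\cite{Mat91}. On trees, our algorithm combines greedy partitioning in the style of~\cite{KM77} with leaf-to-root elimination as in~\cite{JT11}. Proposition~\ref{edge.prop} is analogous to a step of Bhathena et al.~\cite{BFGK24}, who bound the number of pieces of a conjugate function in sparse quadratic optimization on trees. The grouping of items in our lower bound is a standard device; compare~\cite{PW10}.

Section~\ref{problem.sec} states the model and the problems. Section~\ref{coh.sec} treats coherence, and Section~\ref{conv.sec} treats convergence rate. Section~\ref{ex.sec} works through two examples, and Section~\ref{concl.sec} concludes. Two subroutines are analyzed in the appendix.

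\section{Problem Formulation}\label{problem.sec}

\subsection{System Model}
The network is a simple connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$, symmetric edge weights $W_{ij}>0$, and weighted Laplacian $L$. On a path or ring, the nodes are numbered consecutively. For a leader set $S$, deleting the rows and columns of $L$ indexed by $S$ gives the matrix $\Lff$, which is positive definite when $S\ne\emptyset$.

We use the two dynamics of~\cite{PMD17}. Under \emph{noisy formation dynamics}, link $ij$ has noise intensity $1/W_{ij}$, and performance is measured by the total variance
\[
R(S)=\tfrac12\tr(\Lff^{-1}).
\]
Under \emph{consensus dynamics}, the follower error obeys $\dot x=-\Lff x$, and it decays at the rate
\[
C(S)=\lambda_{\min}(\Lff).
\]
We set $R(\emptyset)=C(V)=\infty$.

\subsection{Leader Selection Problems}
Throughout, $1\le k<n$.

\begin{problem}\label{coh.prob}
Minimize $R(S)$ subject to $|S|\le k$.
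\end{problem}
\begin{problem}\label{conv.prob}
Maximize $C(S)$ subject to $|S|\le k$.
\end{problem}

As in~\cite{PMD17}, running times count arithmetic operations and comparisons on real numbers, unless we refer to bit operations. That paper also counts the smallest eigenvalue of an $m\times m$ symmetric tridiagonal matrix as $O(m)$ operations. We use this last convention only in the $O(n\log n)$ bound of Theorem~\ref{ring.thm}.

Let $C^*$ be the optimum of Problem~\ref{conv.prob}. A \emph{threshold test} at $\lambda\ge0$ returns a set with $|S|\le k$ and $C(S)>\lambda$, or reports that none exists. Note that $C(S)>\lambda$ exactly when $\Lff-\lambda I$ is positive definite. Let $\rho=2\max_i L_{ii}$. The eigenvalues of every principal submatrix of $L$ lie in $[0,\rho]$.

\begin{proposition}\label{bisect.prop}
For $0<\epsilon<\rho$, a set with $|S|\le k$ and $C(S)>C^*-\epsilon$ can be found with $\lceil\log_2(\rho/\epsilon)\rceil$ threshold tests. If the weights are integers and $\epsilon=\rho^{-n^2}$, this set is optimal.
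\end{proposition}
\begin{IEEEproof}
Maintain $\lambda_-<C(S)\le C^*\le\lambda_+$, starting from $\lambda_-=0$, $\lambda_+=\rho$, and $S=\{1\}$. A test at the midpoint halves the interval. For integer weights, $C^*-C(S)$ is an algebraic integer of degree at most $n^2$ whose conjugates lie in $[-\rho,\rho]$. If it is nonzero, the product of its conjugates is a nonzero integer, so $C^*-C(S)\ge\rho^{1-n^2}>\epsilon$.
\end{IEEEproof}

Rational weights are handled by clearing denominators.

\section{Optimal Leader Selection for Coherence}\label{coh.sec}
An array $w$ is \emph{Monge} if, for $i\le i'$ and $j\le j'$,
\begin{equation}\label{monge.eq}
w(i,j)+w(i',j')\le w(i,j')+w(i',j).
\end{equation}
We use two known results, both of which assume that an entry can be evaluated in constant time. The row minima of a $p\times q$ Monge array can be found in $O(p+q)$ time~\cite{SMAWK}. In the complete acyclic digraph on $n$ ordered nodes with Monge weights, a minimum-weight path with exactly $k$ edges between two given nodes can be found in $O(kn)$ time~\cite{SMAWK}, and in $n2^{O(\sqrt{\log k\log\log n})}$ time when $k=\Omega(\log n)$~\cite{Sch98}. Let $T(n,k)$ be the better applicable bound. Then $T(n,k)=n^{1+o(1)}$ uniformly in $k$.

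\subsection{Optimal $k$-Leader Selection for a Path Graph}
Place node $i$ at a point $y_i$ of the real line, with $y_{i+1}-y_i=1/W_{i,i+1}$. Define $h(p,q)=pq/(p+q)$ for $p,q>0$, and $h(p,q)=0$ otherwise. A diagonal entry of $\Lff^{-1}$ is the effective resistance from that node to the leader set. Hence the followers between consecutive leaders $i<j$ contribute
\begin{equation}\label{w.eq}
w(i,j)=\tfrac12\sum_m h(y_m-y_i,\;y_j-y_m)
\end{equation}
to $R(S)$. We use (\ref{w.eq}) for all $i,j$, so $w(i,j)=0$ when $j\le i+1$.

\begin{proposition}\label{monge.prop}
The array $w$ is Monge. After linear-time preprocessing, each entry can be evaluated in $O(1)$ time.
\end{proposition}
\begin{IEEEproof}
For $p,q>0$,
\[
h(p,q)=\int_0^p\!\!\int_0^q\frac{2\xi\zeta}{(\xi+\zeta)^3}\,d\zeta\,d\xi .
\]
Thus, for all real $p,q$, the value $h(p,q)$ is the mass of $(-\infty,p]\times(-\infty,q]$ under a nonnegative density. It follows that $h(p,q)+h(p',q')\le h(p,q')+h(p',q)$ whenever $p\ge p'$ and $q\le q'$. Summing over $m$ gives (\ref{monge.eq}). For $i<j$,
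\[
w(i,j)=\frac{(y_i+y_j)\sum y_m-\sum y_m^2-(j-i-1)y_iy_j}{2(y_j-y_i)},
\]
where the sums run over $i<m<j$. Prefix sums give them in $O(1)$ time.
\end{IEEEproof}

Taking $i'=j$ in (\ref{monge.eq}) shows that splitting a segment by a new leader never increases the cost.

\begin{theorem}
On a path graph, Problem~\ref{coh.prob} can be solved in $O(T(n,k))=n^{1+o(1)}$ operations.
\end{theorem}
\begin{IEEEproof}
Add nodes $0$ and $n+1$, and let $y_0\to-\infty$ and $y_{n+1}\to\infty$. In the limit, the entries
\begin{align*}
w(0,j)&=\textstyle\frac12\sum_{1\le m<j}(y_j-y_m),\\
w(i,n+1)&=\textstyle\frac12\sum_{i<m\le n}(y_m-y_i)
\end{align*}
are the contributions of the two end segments, and (\ref{monge.eq}) is preserved. The one divergent entry, $w(0,n+1)$, can be replaced by $w(0,n)+w(1,n+1)$ without violating (\ref{monge.eq}). Sets of exactly $k$ leaders correspond to paths from $0$ to $n+1$ with $k+1$ edges, and the weight of the path is $R(S)$. The cited algorithms now apply.
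\end{IEEEproof}

\subsection{Optimal $k$-Leader Selection for a Ring Graph}
Unroll the ring into a periodic path on $\mathbb Z$ and define $w$ by (\ref{w.eq}). A \emph{tour} is a nondecreasing integer sequence $(q_r)_{r\in\mathbb Z}$ with $q_{r+k}=q_r+n$. Its residues modulo $n$ form a set $S$ of at most $k$ leaders, and every nonempty such set arises in this way. Its cost is
\[
\Gamma(q)=\textstyle\sum_{r=0}^{k-1}w(q_r,q_{r+1})=R(S).
\]
The termwise minimum and maximum of two tours are tours, and (\ref{monge.eq}) gives
\begin{equation}\label{lattice.eq}
\Gamma(q\wedge q')+\Gamma(q\vee q')\le\Gamma(q)+\Gamma(q').
\end{equation}

\begin{proposition}\label{inter.prop}
Let $p$ be a cheapest tour with $p_0=0$, and let $p^+_r=p_{r+1}$. Some optimal tour $q$ satisfies $p\le q\le p^+$.
\end{proposition}
\begin{IEEEproof}
Index an optimal tour $q$ so that $q_{-1}<0\le q_0$. The tour $q\wedge p$ contains $0$, so it costs at least $\Gamma(p)$. By (\ref{lattice.eq}), $q'=q\vee p$ is optimal. Since $q'_{-1}\le0=p^+_{-1}$, the tour $q'\vee p^+$ also contains $0$, and it costs at least $\Gamma(p)=\Gamma(p^+)$. Therefore $q'\wedge p^+$ is optimal, and it lies between $p$ and $p^+$.
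\end{IEEEproof}

\begin{theorem}
On a ring graph, Problem~\ref{coh.prob} can be solved in $O(T(n,k)+n\log n)=n^{1+o(1)}$ operations.
\end{theorem}
\begin{IEEEproof}
Compute $p$ as a minimum-weight path with $k$ edges from $0$ to $n$. Shift its indices so that $p_1-p_0\le n/k$. By Proposition~\ref{inter.prop}, it suffices to find, for each start $s\in[p_0,p_1]$, a cheapest tour between $p$ and $p^+$ with $q_0=s$.

A recursive call receives a range of starts and two tours $l\le u$, initially $p$ and $p^+$, that enclose such a cheapest tour for each start in the range. It takes the middle start $s$ and finds a cheapest tour $q$ with $q_0=s$ and $l\le q\le u$. Since $u_r\le l_{r+1}$, the entries $q_r\in[l_r,u_r]$ can be chosen freely. Hence $k$ successive row-minima computations find $q$, in time $O(k+\sum_{r=0}^{k-1}(u_r-l_r))$.

The call then recurses with $(l,q)$ on the smaller starts and with $(q,u)$ on the larger ones. To see that this is valid, let $q'$ be a cheapest tour between $l$ and $u$ for a smaller start. Then $q'\vee q$ has start $s$, so (\ref{lattice.eq}) gives $\Gamma(q'\wedge q)\le\Gamma(q')$. Larger starts are symmetric.

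At each of the $O(\log n)$ depths, the sums $\sum_r(u_r-l_r)$ total at most $n$. There are at most $n/k+1$ calls, so the $O(k)$ terms total $O(n)$.
\end{IEEEproof}

\section{Optimal Leader Selection for Fast Convergence}\label{conv.sec}

\subsection{Optimal $k$-Leader Selection for Path and Ring Graphs}
An \emph{arc} is a nonempty set of consecutive nodes, of size at most $n-1$ in the case of a ring. Let $\mu(J)$ be the smallest eigenvalue of the principal submatrix of $L$ on the arc $J$. Then $C(S)$ is the minimum of $\mu(J)$ over the maximal arcs of followers. These submatrices are irreducible and tridiagonal, so $\mu$ strictly decreases when an arc is extended.

Let $e_i(\lambda)$ be the length of the longest arc that starts at $i$ and has $\mu>\lambda$, or $0$ if there is none. Define $\bar e_i(\lambda)$ in the same way with $\mu\ge\lambda$. The following is proved in the appendix.

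\begin{proposition}\label{window.prop}
Given $\lambda$, all the numbers $e_i(\lambda)$ and $\bar e_i(\lambda)$ can be computed in $O(n)$ operations.
\end{proposition}

\begin{theorem}\label{ring.thm}
On a path or ring graph, a threshold test takes $O(n)$ operations. Problem~\ref{conv.prob} can be solved in expected $O(n\log n)$ operations, by a randomized algorithm whose output is always optimal.
\end{theorem}
\begin{IEEEproof}
If $i$ is a leader and $C(S)>\lambda$, the following leader is no later than $\nx(i)=i+1+e_{i+1}(\lambda)$. The map $\nx$ is nondecreasing, so it is best to place each leader as late as possible.

On a path, put $\nx(n)=\nx(n+1)=n+1$. The test succeeds exactly when $\nx^{k+1}(0)=n+1$. On the unrolled ring, it succeeds exactly when $\nx^k(i)\ge i+n$ for some $i\in[1,n]$. The parent map $i\mapsto\min\{\nx(i),2n+1\}$ defines a tree with root $2n+1$. A depth-first traversal that keeps its stack in an array finds all $k$th ancestors in $O(n)$ time. In both cases the iterates give the leaders.

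To optimize, maintain $\lambda_-<C(S)\le C^*\le\lambda_+$, starting from $\lambda_-=0$, $\lambda_+=2\rho$, and $S=\{1\}$. Call an arc \emph{undecided} if $\lambda_-<\mu(J)<\lambda_+$. The undecided arcs starting at $i$ are those with lengths in $(\bar e_i(\lambda_+),e_i(\lambda_-)]$, so one can be drawn uniformly in $O(n)$ time. Compute its value $\mu(J)$ and test at that value. On success, update $S$ and set $\lambda_-=\mu(J)$. Otherwise set $\lambda_+=\mu(J)$.

If there are $M$ undecided arcs and $J$ has rank $r$ among them, at most $\max\{r-1,M-r\}$ remain. The expectation of this bound is at most $3M/4$. Initially $M\le n^2$, so the expected number of rounds is $O(\log n)$. When no undecided arc remains, $C(S)$ is a value $\mu(J)>\lambda_-$, and hence $C(S)\ge\lambda_+\ge C^*$.
\end{IEEEproof}

\subsection{Optimal $k$-Leader Selection for Series-Parallel Graphs}\label{sp.sec}
We call a graph \emph{series-parallel} if it has no $K_4$ minor. Trees and outerplanar graphs are series-parallel.

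A \emph{piece} is a simple graph with ordered terminals $(u,v)$, built recursively as follows. An edge $uv$ is a piece. The \emph{series composition} of pieces with terminals $(u,z)$ and $(z,v)$, sharing only $z$, is a piece. The \emph{parallel composition} of two pieces with terminals $(u,v)$, sharing only $u$ and $v$, is a piece. Every block of a series-parallel graph is a piece whose terminals are the ends of any chosen edge~\cite{Duf65,Epp92}. Its decomposition can be found in linear time~\cite{VTL82}.

\subsubsection{The value of a leader set}
Fix a piece $H$ and real numbers $d_i$ for its nonterminal nodes. These numbers play the role of the diagonal entries of $L-\lambda I$. We treat the diagonal entry at $u$ as a parameter $a\in\mR$ and put
\[
Q_H(x;a)=ax_u^2+\sum_{i\ne u,v}d_ix_i^2-2\sum_{ij\in E(H)}W_{ij}x_ix_j .
\]
A \emph{set} of $H$ means a subset $S\subseteq V(H)\setminus\{v\}$. It is \emph{feasible at $a$} if $Q_H(\cdot\,;a)$ is positive definite on the vectors that vanish on $S\cup\{v\}$. Its \emph{load} is then
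\[
\ell_S(a)=-\min\{Q_H(x;a):x_v=1,\ x|_S=0\}.
\]
The load is the amount by which eliminating the followers in $H-v$ lowers the diagonal entry at $v$. Increasing $a$ or enlarging $S$ preserves feasibility and does not increase the load.

Suppose $S$ is feasible somewhere and $u\notin S$. Eliminating the nonterminal followers leaves the form $(a-\alpha)x_u^2-2cx_ux_v-\beta x_v^2$. Here $c\ge0$, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Thus $S$ is feasible exactly for $a>\alpha$, and
\begin{equation}\label{load.eq}
\ell_S(a)=\beta+\frac{c^2}{a-\alpha}.
\end{equation}
If $u\in S$, nothing depends on $a$. We then put $\alpha=-\infty$ and $c=0$, and let $\beta$ be the load. We call $(|S|,\alpha,\beta,c)$ the \emph{record} of $S$. Sets that are nowhere feasible are discarded.

The \emph{value} of $S$ at $a$ is the pair $F_S(a)=(|S|,\ell_S(a))$, or $\infty$ if $S$ is infeasible at $a$. Pairs are added componentwise and compared \emph{lexicographically}. Let
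\[
\Phi_H(a)=\min_S F_S(a),
\]
and call a minimizer \emph{optimal at $a$}. The function $\Phi_H$ is nonincreasing, and it is finite because $V(H)\setminus\{v\}$ is always feasible. Adding $u$ to a set that is optimal at $a'$ shows that
\begin{equation}\label{one.eq}
\Phi_H(a)\le\Phi_H(a')+(1,0)\qquad\text{for all }a,a'\in\mR.
\end{equation}
This inequality is the reason for the lexicographic order: one saved leader compensates for any increase in load.

A family of sets is \emph{complete} if it contains an optimal set for every $a$. Let $N(H)$ be the least number of intervals in a partition of $\mR$ such that, on each interval, a single set is optimal throughout. Single points count as intervals. For an edge, $\{u\}$ is optimal for $a\le0$ and $\emptyset$ is optimal for $a>0$, so $N(H)=2$. The following is proved in the appendix.

\begin{proposition}\label{prune.prop}
If $H$ has a complete family of $M$ sets, then $N(H)\le2M$. From their records, a complete subfamily of at most $N(H)$ sets can be found in $O(M\log M)$ operations.
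\end{proposition}

\subsubsection{Composition}
In the next three propositions, $H$ is composed of pieces $H_1$ and $H_2$, with $\Phi_i=\Phi_{H_i}$ and $N_i=N(H_i)$. Given complete families for $H_1$ and $H_2$, their \emph{product} consists of all unions $S_1\cup S_2$ of one member from each. Subscripts $1$ and $2$ on $\alpha,\beta,c$ refer to $S_1$ and $S_2$.

\begin{proposition}\label{series.prop}
For a series composition, the product is complete, each of its records can be computed in $O(1)$ time, and $N(H)\le N_1+N_2$.
\end{proposition}
\begin{IEEEproof}
Let $z$ be the shared node. Every set of $H$ is a disjoint union $S=S_1\cup S_2$ of sets of $H_1$ and $H_2$. If $S_1$ is infeasible at $a$, so is $S$. Otherwise, eliminating the followers in $H_1-z$ gives
\begin{equation}\label{series.eq}
F_S(a)=(|S_1|,0)+F_{S_2}\big(d_z-\ell_{S_1}(a)\big).
\end{equation}
If $z\in S_2$, then $(\alpha,\beta,c)=(\alpha_1,\beta_2,0)$. If $z\notin S_2$, put $\delta=d_z-\beta_1-\alpha_2$. The union is nowhere feasible when $\delta\le0$, and otherwise
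\[
(\alpha,\beta,c)=\big(\alpha_1+c_1^2/\delta,\ \beta_2+c_2^2/\delta,\ c_1c_2/\delta\big).
\]

For fixed $S_1$, the minimum of (\ref{series.eq}) over $S_2$ is $(|S_1|,0)+\Phi_2(d_z-\ell_{S_1}(a))$. Any $S_1$ that is optimal at $a$ minimizes this expression. Indeed, a competitor of the same size has at least the same load, and $\Phi_2$ is nonincreasing. A larger competitor is no better, by (\ref{one.eq}). Write $\Phi_1(a)=(j(a),\ell(a))$ and $\psi(a)=d_z-\ell(a)$. We have shown that any set of $H_1$ optimal at $a$, together with any set of $H_2$ optimal at $\psi(a)$, is optimal at $a$. So the product is complete.

It remains to count intervals. By monotonicity and (\ref{one.eq}), there is a $j_0$ such that $j(a)=j_0+1$ on an initial interval $X$, possibly empty, and $j(a)=j_0$ on its complement $Y$. The function $\psi$ is nondecreasing on $X$ and on $Y$. For $a\in X$ and $a'\in Y$, inequality (\ref{one.eq}) reads
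\[
(j_0+1,\ell(a))\le(j_0+1,\ell(a')),
\]
so $\psi(a)\ge\psi(a')$. Consequently, at most one of the $N_2$ intervals of $H_2$ meets both $\psi(X)$ and $\psi(Y)$. The preimages of those intervals therefore cut $X$ and $Y$ into at most $N_2+1$ intervals in total. The common refinement with the $N_1$ intervals of $H_1$ has at most $N_1+N_2$ intervals. On each of them a single union is optimal.
\end{IEEEproof}

\begin{proposition}\label{parallel.prop}
For a parallel composition, the product is complete, each of its records can be computed in $O(1)$ time, and $N(H)\le2N_1N_2$.
\end{proposition}
\begin{IEEEproof}
We have $Q_H(x;a_1+a_2)=Q_{H_1}(x;a_1)+Q_{H_2}(x;a_2)$. Hence, for any sets $T_1$ of $H_1$ and $T_2$ of $H_2$,
\begin{equation}\label{sum.eq}
F_{T_1\cup T_2}(a_1+a_2)\le F_{T_1}(a_1)+F_{T_2}(a_2).
\end{equation}
If $u\notin S_1\cup S_2$, the two records add. Otherwise the union has constant load $\beta_1+\beta_2$, and $u$ is counted once in its size.

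Let $S$ be optimal at $a$, and put $S_i=S\cap V(H_i)$. Suppose first that $u\in S$. Take a member $T_i$ of the $i$th family that is optimal at $0$. It contains $u$, since otherwise it would be infeasible at $0$. The constant values satisfy $F_{T_i}\le F_{S_i}$, so
\[
F_{T_1\cup T_2}=F_{T_1}+F_{T_2}-(1,0)\le F_S .
\]

Now suppose that $u\notin S$. For $c_1,c_2\ge0$ and $y>0$,
\begin{equation}\label{cs.eq}
\frac{(c_1+c_2)^2}{y}=\inf_{\substack{y_1,y_2>0\\y_1+y_2=y}}\Big(\frac{c_1^2}{y_1}+\frac{c_2^2}{y_2}\Big).
\end{equation}
So, for each $\epsilon>0$, there is a splitting $a=a_1+a_2$ with $F_{S_1}(a_1)+F_{S_2}(a_2)\le F_S(a)+(0,\epsilon)$. Choose members $T_i$ optimal at $a_i$. By (\ref{sum.eq}), $F_{T_1\cup T_2}(a)\le F_S(a)+(0,\epsilon)$. The product is finite, so one of its members satisfies this for every $\epsilon$ and is optimal.

Finally, $H_i$ has a complete family of at most $N_i$ sets. The bound on $N(H)$ follows from Proposition~\ref{prune.prop}.
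\end{IEEEproof}

An outerplanar graph may have linearly many nested chords, so even a constant factor per chord would be too much. In fact a chord costs nothing.

\begin{proposition}\label{edge.prop}
If $H$ is the parallel composition of $H_1$ and a single edge, then $N(H)\le N_1$.
\end{proposition}
\begin{IEEEproof}
Let the edge have weight $\omega$, and put $g(y)=\omega^2/y$ for $y>0$. The pieces $H$ and $H_1$ have the same sets. We mark loads in $H_1$ with a superscript $1$. The new edge leaves $\alpha$ unchanged, and
\begin{equation}\label{conv.eq}
\ell_S(a)=\inf_{\alpha<y<a}\big[\ell^1_S(y)+g(a-y)\big].
\end{equation}
This follows from (\ref{cs.eq}) if $u\notin S$, and by letting $y\to-\infty$ if $u\in S$.

Let $I_1<\dots<I_{N_1}$ be the intervals of $H_1$, with $S_i$ optimal on $I_i$. The sizes $|S_i|$ are nonincreasing in $i$. Define
\[
\Psi_i(a)=\Big(|S_i|,\ \inf_{y\in I_i,\ y<a}\big[\ell^1_{S_i}(y)+g(a-y)\big]\Big),
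\]
with $\Psi_i(a)=\infty$ if there is no such $y$. By (\ref{conv.eq}), $\Psi_i(a)\ge F_{S_i}(a)$. Conversely, if $S$ is feasible in $H_1$ at a point $y\in I_i$ with $y<a$, then
\[
\big(|S|,\ \ell^1_S(y)+g(a-y)\big)\ge\Psi_i(a),
\]
because $S_i$ is optimal at $y$. Taking the infimum over $y$ gives $F_S(a)\ge\min_i\Psi_i(a)$. Hence $\Phi_H(a)=\min_i\Psi_i(a)$, and $S_i$ is optimal in $H$ wherever $i$ attains this minimum.

It suffices to show that the largest minimizing index is nondecreasing in $a$. Let $j$ be a minimizing index at $a$, and let $i<j$ and $a'>a$. We claim that $\Psi_j(a')\le\Psi_i(a')$. As $\Psi_j(a)$ is finite, so are $\Psi_i(a)$, $\Psi_i(a')$, and $\Psi_j(a')$. The claim is immediate if $|S_j|<|S_i|$, so assume the sizes are equal. For $y\in I_i$ and $y'\in I_j$ with $y'<a$, convexity of $g$ gives
\[
g(a-y)+g(a'-y')\le g(a'-y)+g(a-y').
\]
Add $\ell^1_{S_i}(y)+\ell^1_{S_j}(y')$ to both sides and take infima. This yields
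\[
\Psi_i(a)+\Psi_j(a')\le\Psi_i(a')+\Psi_j(a).
\]
Since $\Psi_j(a)\le\Psi_i(a)$, the claim follows.
\end{IEEEproof}

Define the number of \emph{lanes} $\tau(H)$ of a decomposed piece as $0$ for an edge, $\max\{1,\tau(H_1),\tau(H_2)\}$ for a series composition, and $\tau(H_1)+\tau(H_2)$ for a parallel composition. Since graphs are simple, $\tau(H)=0$ only for an edge.

\begin{proposition}\label{lanes.prop}
Let $H$ have $m$ edges and $\tau$ lanes. Then $2N(H)\le(4m)^{\max\{1,\tau\}}$. If $\tau\ge1$, then $H$ has a $K_{2,\tau}$ minor in which the branch sets of the side of size two contain $u$ and $v$, respectively.
\end{proposition}
\begin{IEEEproof}
We use induction. The bound holds for an edge. For a series composition of pieces with $m_1$ and $m_2$ edges, Proposition~\ref{series.prop} gives $2N(H)\le(4m_1)^\tau+(4m_2)^\tau\le(4m)^\tau$. For a parallel composition with an edge, $\tau$ is unchanged and Proposition~\ref{edge.prop} applies. In any other parallel composition both parts have at least one lane, and Proposition~\ref{parallel.prop} gives $2N(H)\le(2N_1)(2N_2)\le(4m)^\tau$.

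For the minor, two edges in series form $K_{2,1}$. In any other series composition, contract the part with fewer lanes to a point. In a parallel composition, take the union of the minors of the parts that are not edges.
\end{IEEEproof}

\subsubsection{The algorithm}
Algorithm~\ref{sp.alg} eliminates the blocks of $G$ one at a time. Within a block, it forms products and reduces them with the routine \textsc{Prune} of Proposition~\ref{prune.prop}. A union is stored as its record and two pointers.

\begin{algorithm}[t]
\caption{Fewest leaders with $C(S)>\lambda$ in a series-parallel graph.}\label{sp.alg}
\begin{algorithmic}[1]\footnotesize
\State $d_i\gets L_{ii}-\lambda$ for all $i$; \ $S\gets\emptyset$; \ choose a root node $r$
\For{each block $B$, from the leaves of the block tree toward $r$}
\State $v\gets$ the node of $B$ nearest to $r$
\State For each edge $uv$ of $B$, decompose $B$ with terminals $(u,v)$
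\State Keep a choice of $u$ whose decomposition has the fewest lanes
\For{each piece $H$ of this decomposition, bottom up}
\If{$H$ is an edge with first terminal $u'$}
\State $\mathcal F_H\gets\{\emptyset,\{u'\}\}$
\Else
\State $\mathcal F_H\gets\textsc{Prune}$(product of $\mathcal F_{H_1}$ and $\mathcal F_{H_2}$)
\EndIf
\EndFor
\State $S_B\gets$ a member of $\mathcal F_B$ of least value at $a=d_u$
\State $S\gets S\cup S_B$; \ $d_v\gets d_v-\ell_{S_B}(d_u)$; \ delete $B-v$
\EndFor
\State \textbf{if} $d_r\le0$ \textbf{then} $S\gets S\cup\{r\}$
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sp.thm}
On a series-parallel graph $G$, Algorithm~\ref{sp.alg} finds a smallest set with $C(S)>\lambda$. The number of operations is
\begin{enumerate}
\item $O(n)$ if $G$ is a tree;
\item $O(n^2\log n)$ if $G$ is outerplanar;
\item $O(n^{2t}\log n)$ if $G$ has no $K_{2,t+1}$ minor, for fixed $t\ge1$.
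\end{enumerate}
For rational weights and input length $b$, Problem~\ref{conv.prob} can be solved exactly in $b^{O(1)}$ bit operations in the first two cases, and in $b^{O(t)}$ bit operations in the third.
\end{theorem}
\begin{IEEEproof}
At each stage we have a symmetric matrix on the remaining graph, with diagonal entries $d_i$ and entries $-W_{ij}$ on the edges. We seek the fewest nodes whose deletion makes it positive definite. When $B$ is processed, it meets the rest of the graph only in $v$. Let $\kappa(y)$ be the optimum for the graph with $B-v$ removed and diagonal entry $y$ at $v$. Eliminating the followers in $B-v$ shows that the current optimum is
\[
\min_{T}\ \big[\,|T|+\kappa(d_v-\ell_T(d_u))\,\big],
\]
taken over the sets $T$ of $B$ that are feasible at $d_u$. The function $\kappa$ is nonincreasing. Its values differ by at most one, because $v$ can always be made a leader. Hence a set that is optimal at $d_u$ attains the minimum. By Propositions~\ref{prune.prop}--\ref{parallel.prop}, the family $\mathcal F_B$ is complete, so $S_B$ is such a set. Correctness follows by induction on the number of blocks.

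A block that is an edge takes $O(1)$ time, which proves the first bound. Consider a block with $m$ edges and $\tau\ge1$ lanes. Choosing its decomposition takes $O(m^2)$ time. By Propositions~\ref{prune.prop} and~\ref{lanes.prop}, a product for parts with $m_1$ and $m_2$ edges has at most
\[
(4m_1)^\tau(4m_2)^\tau\le16\,m_1m_2\,(4m)^{2\tau-2}
\]
members. The sum of $m_1m_2$ over all compositions is $\binom m2$, since each pair of edges is counted once. So the block takes $O(\tau(4m)^{2\tau}\log m)$ operations.

A series-parallel graph has fewer than $2n$ edges in total. If $G$ has no $K_{2,t+1}$ minor, then $\tau\le t$ by Proposition~\ref{lanes.prop}, and the third bound follows. If $B$ is outerplanar, consider an edge $uv$ on its outer cycle. Adding a new node adjacent to $u$ and $v$ keeps $B$ outerplanar. If the decomposition for this edge had $\tau\ge2$, Proposition~\ref{lanes.prop} would give a $K_{2,3}$ minor in the enlarged graph, which is impossible. Hence the algorithm selects a decomposition with $\tau=1$, and the second bound follows.

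Finally, apply Proposition~\ref{bisect.prop}. It makes polynomially many tests, at rational thresholds of polynomial length. Each $d_i$ and each finite $\alpha,\beta,c$ is, up to sign, an entry of a Schur complement of a matrix of order at most $n$ whose entries are zeros or entries of $L-\lambda I$. It is therefore a ratio of two minors and has polynomial length. \textsc{Prune} only compares roots of polynomials of degree at most two formed from these numbers. Thus each operation takes polynomially many bit operations.
\end{IEEEproof}

\subsection{Hardness for Series-Parallel Graphs with Many Lanes}
Subset Sum asks, for positive integers $z_1,\dots,z_N$ with sum $D$ and an integer $Z\in[0,D]$, whether some subset sums to $Z$. It is NP-hard. Under ETH, there is a $\gamma>0$ such that it cannot be solved in time $2^{\gamma N}$ times a polynomial in its input length. This follows from the sparsification lemma~\cite{IPZ01} and the textbook reduction from 3-SAT, which creates a linear number of items.

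\begin{theorem}\label{hard.thm}
Problem~\ref{conv.prob} is NP-hard on series-parallel graphs with rational weights. Under ETH, for every sufficiently large $t$, it cannot be solved in $O(b^{\gamma t})$ bit operations on series-parallel graphs with no $K_{2,t+1}$ minor, where $b$ is the input length.
\end{theorem}
\begin{IEEEproof}
Let $3\le t\le N$, and split the items into $t$ nonempty groups of at most $\lceil N/t\rceil$ items. Let
\[
0=s_{i,1}<s_{i,2}<\dots<s_{i,m_i}
\]
be the distinct subset sums of group $i$, so that $m_i\ge2$. Put $m=\max_i m_i$ and $\eta=1/(4mD^2)$.

For each group, create a path $P_i$ on nodes $(i,1),\dots,(i,m_i)$, whose $j$th edge has resistance $\eta(s_{i,j+1}-s_{i,j})$. The weight of the edge is the reciprocal of this number. Join $(i,1)$ to a node $u$ and $(i,m_i)$ to a node $v$ by edges of weight $1$. Put
\begin{align*}
y_u&=t-1-\eta(Z+\tfrac12),\\
y_v&=t-1-\eta(D-Z+\tfrac12).
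\end{align*}
Both numbers exceed $1$. Attach a leaf to $u$ by an edge of weight $\omega_u=y_u/(y_u-1)>1$, and attach a leaf to $v$ in the same way using $y_v$. The graph is series-parallel. Its cycle space has dimension $t-1$, while that of $K_{2,t+1}$ has dimension $t$, so it has no such minor. Set $k=t$. We show that $C^*>1$ exactly when the Subset Sum instance is solvable.

Let $A=L-I$. On the indicator vector of $P_i$, the quadratic form of $A$ equals $2-m_i\le0$. So a set with $|S|\le t$ and $C(S)>1$ consists of exactly one node $(i,j_i)$ from each path. Consider any set of this form and put $\sigma=\sum_i s_{i,j_i}$. The followers form two components, one containing $u$ and one containing $v$.

In the component of $u$, the leaf has pivot $\omega_u-1>0$. Eliminating it leaves at $u$ the entry
\[
t+\omega_u-1-\frac{\omega_u^2}{\omega_u-1}=t-1-y_u=\eta(Z+\tfrac12).
\]
If $j_i>1$, the submatrix of $A$ on $(i,1),\dots,(i,j_i-1)$ is $M=K-\operatorname{diag}(0,1,\dots,1)$. Here $K$ is the Laplacian of the path from $(i,1)$ to $(i,j_i)$ with its last row and column deleted. The diagonal entries of $K^{-1}$ are the resistances to $(i,j_i)$. Hence $(K^{-1})_{11}=\eta s_{i,j_i}$ and $\tr(K^{-1})\le\theta$, where $\theta=m\eta D=1/(4D)$. It follows that $I\preceq\theta K$ and $(1-\theta)K\preceq M\preceq K$. So $M$ is positive definite, and eliminating it lowers the entry at $u$ by
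\[
(M^{-1})_{11}\in\big[\eta s_{i,j_i},\ \eta s_{i,j_i}/(1-\theta)\big].
\]
Since $\sigma\theta/(1-\theta)\le1/3$, the total decrease over all paths lies in $[\eta\sigma,\eta(\sigma+\frac13)]$. As $\sigma$ and $Z$ are integers, $A$ is positive definite on the component of $u$ exactly when $\sigma\le Z$. By symmetry, it is positive definite on the component of $v$ exactly when $D-\sigma\le D-Z$. Thus $C(S)>1$ if and only if $\sigma=Z$, and this can be checked directly from an optimal set.

For $t=N$, the reduction takes polynomial time, which proves NP-hardness. For fixed $t$, its time and its output length are at most $2^{N/t}$ times a polynomial. If $t\ge1/\gamma$, an $O(b^{\gamma t})$ algorithm would therefore solve Subset Sum in $2^{\gamma N}$ times polynomial time.
\end{IEEEproof}

\section{Examples}\label{ex.sec}
The first example illustrates Proposition~\ref{edge.prop}. Let $H_1$ be the path $u,z,v$ with unit weights and $d_z=\delta>0$. The optimal sets are $\{u\}$ on $(-\infty,0]$, with load $1/\delta$; then $\{z\}$ on $(0,1/\delta]$, with load $0$; and then $\emptyset$ on $(1/\delta,\infty)$. Now add the edge $uv$ with unit weight. The load of $\{z\}$ becomes $1/a$, while that of $\{u\}$ is unchanged. If $\delta<1$, the same three sets appear in the same order, with breakpoints $\delta$ and $1/\delta$. If $\delta\ge1$, the set $\{z\}$ is no longer needed.

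The second example shows how much exact optimization can gain over adding the best leader one at a time. Take a path with $n=2r+1\ge5$ nodes and $k=2$. Give the two edges at the center weight $1$ and all other edges weight $r^2$. By symmetry and the strict monotonicity of $\mu$, the greedy rule first selects the center. Its second choice leaves one half of the path without a leader, and the indicator vector of that half gives $C(S)\le1/r$. If instead the two neighbors of the center are leaders, the center has eigenvalue $2$, and the inverse of each outer block has trace $(r-1)/(2r)<1/2$. So $C(S)=2$, and the greedy rule loses a factor of at least $n-1$.

\section{Conclusion}\label{concl.sec}
Both $k$-leader selection problems can be solved in almost-linear time on weighted paths and rings. For convergence rate, exact optimization takes polynomial time on all outerplanar graphs. On series-parallel graphs with no $K_{2,t+1}$ minor, the best possible exponent is $\Theta(t)$, assuming ETH.

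Our results for coherence cover only paths and rings. For convergence rate, we do not know whether the threshold test on outerplanar graphs can be made almost linear. We also do not know whether excluding $K_{2,t+1}$ alone, without excluding $K_4$, is enough for a polynomial-time algorithm.

\section*{Appendix}

\begin{IEEEproof}[Proof of Proposition~\ref{window.prop}]
Let $A=L-\lambda I$, and call an arc \emph{good} if its submatrix of $A$ is positive definite. Subarcs of good arcs are good. The \emph{summary} $(p,q,r)$ of a good arc consists of the first diagonal entry, the last diagonal entry, and the off-diagonal corner entry of the inverse of its submatrix. For a single node $i$, all three equal $1/A_{ii}$. Suppose that two consecutive arcs, joined by an edge of weight $\omega$, have a good union. Block inversion gives the summary of the union as
\[
\Big(p+\frac{\omega^2r^2p'}{\Delta},\ \ q'+\frac{\omega^2r'^2q}{\Delta},\ \ \frac{\omega rr'}{\Delta}\Big),
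\]
where $\Delta=1-\omega^2qp'$ and primes refer to the second arc.

For $i=1,\dots,n$, maintain the longest good arc $[i,j]$, unrolling the ring if necessary. The index $j$ never decreases. The arc can be extended by node $j+1$ exactly when the pivot $A_{j+1,j+1}-W_{j,j+1}^2q$ is positive. For an empty arc, the pivot is $A_{j+1,j+1}$. The extended arc has $\mu=\lambda$ exactly when the pivot is zero. By strict monotonicity of $\mu$, we have $\bar e_i=e_i+1$ if the extension stops at a zero pivot, and $\bar e_i=e_i$ otherwise.

To obtain the current summary in constant time, keep a split point $s$, the summaries of $[x,s]$ for all $i\le x\le s$, and the summary of $[s+1,j]$. When $i$ passes $s$, set $s=j$ and recompute the first group from right to left. Each position takes part in at most one recomputation, so the total time is $O(n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prune.prop}]
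Call two sets \emph{equivalent} if they have the same size and (\ref{load.eq}) defines the same rational function for both. This means that their records agree, except that $\alpha$ may differ when $c=0$. By sorting, keep one set with the smallest $\alpha$ from each class. The family remains complete.

Two remaining sets $S$ and $T$ have equal finite values at only finitely many points. We claim that the order of $F_S$ and $F_T$ changes at most twice on the range where at least one is finite. If the sizes differ, the smaller set is better exactly where it is feasible. If the sizes agree and $\alpha_S=-\infty$, a constant is compared with a monotone function. Otherwise, let $-\infty<\alpha_S\le\alpha_T$. Then $S$ is better on $(\alpha_S,\alpha_T]$. For $a>\alpha_T$, the order is determined by the sign of
\[
P(a)=(a-\alpha_S)(a-\alpha_T)\big(\ell_S(a)-\ell_T(a)\big),
\]
which is a nonzero polynomial of degree at most two. Since $P(\alpha_T)=-c_T^2(\alpha_T-\alpha_S)\le0$, the order can change only at a root of $P$. This proves the claim.

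Outside a finite set of points, the family has a unique best member, the \emph{winner}. List the winners from left to right, merging consecutive repetitions. By the claim, the list has no subsequence $S,T,S,T$. It is thus a Davenport--Schinzel sequence of order two and has at most $2M-1$ terms. The usual divide-and-conquer merging of lower envelopes computes it in $O(M\log M)$ operations~\cite{SA95}. This requires only comparisons between roots of polynomials of degree at most two, each of which takes $O(1)$ arithmetic operations.

A set that is optimal on $(y,y')$ is also optimal at $y'$. Indeed, every set that is feasible at $y'$ is feasible slightly to the left of $y'$, and its load is continuous there. Hence the winners form a complete family, and $N(H)\le2M-1$.

Finally, fix a partition into $N(H)$ intervals, with one optimal set for each. Every winner is optimal on an open interval. It therefore has the same value as one of these $N(H)$ sets on a smaller open interval, and so it is equivalent to that set. Distinct winners are inequivalent, so there are at most $N(H)$ of them.
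\end{IEEEproof}

\end{document}
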